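# Euclidean k-Center over Sliding Windows in Near-Linear and Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of covering the last $N$ points of a stream in $\mathbb R^d$ by $k$ balls of smallest common radius $r^*$. The number of stored points may not depend on $N$ or $d$. Kim showed that $O(k\log\alpha)$ points suffice to maintain a subset of the window within distance $(2\sqrt3+\epsilon)r^*$ of every window point, where $\alpha$ is the spread and $\epsilon$ is fixed. The best published approximation factor for general $k$ is $4+\epsilon$, with $O(k^2\log\alpha)$ points.

We reduce $2\sqrt3$ to $\sqrt2$, which is optimal, using $O(k\log^2k\log\alpha)$ points. More generally, we give explicit numbers $1+\sqrt2=\rho_1>\rho_2>\cdots$ tending to $\sqrt2$ such that a coreset of distortion $\rho_h+\epsilon$ can be maintained with $O((k\log^2k)^h\log\alpha)$ points. Any distortion below $\rho_h$ requires $\Omega(k^{h+1}\log\alpha)$ bits. With $k^{O(1)}\log\alpha$ points we also obtain an $11/8$-approximation, and a $(\sqrt5+\epsilon)$-approximation in polynomial time. All algorithms are deterministic and need no knowledge of $\alpha$.

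## 1 Introduction and problem statement

The $k$-center problem asks for $k$ equal balls of minimum radius that cover a point set. It is one of the basic ways to summarize data. When the data arrive as a long stream, each point is seen once and few points can be remembered. Often only recent data matter, and the sliding window model captures this by asking for a solution for the last $N$ points.

The difficulty of this model is that a forgotten point can outlive the points that justified forgetting it. We consider Euclidean space of arbitrary dimension, and ask how the quality of a summary depends on its size as a function of $k$.

### 1.1 Previous Work

**Static point sets.** Gonzalez [9] gave a polynomial-time $2$-approximation. Bădoiu, Har-Peled and Indyk [3] gave a $(1+\epsilon)$-approximation for $m$ points of $\mathbb R^d$ in time $2^{O(k\log k/\epsilon^2)}dm$.

**Streams without expiration.** McCutchen and Khuller [16] and Guha [10] reach the factor $2+\epsilon$ in space linear in $k$. Kim and Ahn [13] reach $1.8+\epsilon$ for fixed $k$. For $k=1$, Agarwal and Sharathkumar [1] answer farthest-point queries within a factor $\sqrt2+\epsilon$.

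**Sliding windows.** Cohen-Addad, Schwiegelshohn and Sohler [6] obtained $6+\epsilon$ in any metric with $O((k/\epsilon)\log\alpha)$ points. In the same space, Kim [12] obtained $\mu+2\sqrt3+\epsilon$ for Euclidean inputs, given an offline $\mu$-approximation. Factors close to the offline ones are known when the space may be exponential in the dimension [5, 12, 17].

Giliberti, Hajiaghayi and Monemizadeh [7] recently obtained $4+\epsilon$ in any metric with $O((k^2/\epsilon)\log\alpha)$ points. They showed that factor $4$ needs $\Omega(\sqrt{kN})$ points in the distance-oracle model. For Euclidean inputs and $k=1$, they proved that the optimal factor is $2/\sqrt e$ [8].

### 1.2 Detailed Comparison with [12] and [8]

Kim groups the points in balls of radius about $\sqrt3r^*$ and represents each ball by its newest point. The error is the diameter of a ball. We reduce the radius to about $r^*$, and we represent a ball by several recent points that surround its center. The error is then $\sqrt2$ times the radius.

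When such points do not appear, we recurse into smaller balls. A hierarchy of time blocks with decreasing radii and unexpired witnesses was used for $k=1$ in [8], and the geometry behind $\sqrt2$ is that of [1]. For general $k$, the witnesses must remain useful after being divided among $k$ clusters. We achieve this with two kinds of recursion. One has constant branching and is used many times. The other has branching about $k$ and is used only $h$ times.

We use an online covering lemma (Lemma 2) as a tool. It is assembled from known techniques and is not claimed as a contribution.

### 1.3 Our Contribution

Theorem 1 replaces the constant $2\sqrt3$ in Kim's main theorem by the optimal $\sqrt2$, at the cost of a factor $\log^2k$ in space. Without that factor it gives the constant $2$. Theorems 2 and 3 determine the exponent of $k$ in the space needed for a coreset of any distortion other than the thresholds $\rho_h$. Theorem 4 gives a factor below $\sqrt2$ in polynomial space. The table omits additive $\epsilon$'s and constant factors in the space.

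| | Stored points | Factor | Factor in polynomial time |
|---|---|---|---|
| [12] | $k\log\alpha$ | $1+2\sqrt3$ | $2+2\sqrt3$ |
| [7] | $k^2\log\alpha$ | $4$ | $4$ |
| Theorem 1(b) | $k\log\alpha$ | $3$ | $4$ |
| Theorem 1(a) | $k\log^2k\log\alpha$ | $1+\sqrt2$ | $2+\sqrt2$ |
| Theorem 2, $h=2$ | $k^2\log^4k\log\alpha$ | $1.968$ | |
| Theorem 2, $h=3$ | $k^3\log^6k\log\alpha$ | $1.792$ | |
| Theorem 4 | $k^{O(1)}\log\alpha$ | $11/8$ | $\sqrt5$ |

Our hidden constants are exponential in a power of $1/\epsilon$. Except in Theorem 1(b), the update time is a polynomial in $k$ whose degree depends on $\epsilon$. We do not determine the best approximation factor attainable in polynomial space, and for $k=1$ the factor of [8] remains better.

## 2 Preliminaries

Let $P_N$ be the set of the last $N$ points; these points are *alive*. The spread of a set is its diameter divided by its smallest positive distance. We write $\alpha$ for the larger of the spreads of the window before and after the current update.

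A *solution* is a set $C$ of at most $k$ points of $\mathbb R^d$, and $\mathrm{cost}(X,C)=\max_{x\in X}\min_{c\in C}|x-c|$. The least cost of a solution on $P_N$ is $r^*$. A set $R\subseteq P_N$ is a *$\rho$-coreset*, or a coreset of distortion $\rho$, if $\mathrm{cost}(P_N,C)\le\rho\,\mathrm{cost}(R,C)$ for every solution $C$.

We use the real RAM. Space is counted in points of $O(d)$ words, and time in vector operations. In bounds, $\log x$ means $\max(1,\log_2x)$. Hidden constants may depend on $\epsilon$ and $h$, but not on $k,d,N,\alpha$.

Fix $\xi\in(0,1/2]$, sufficiently small in terms of $\epsilon$. Fix an integer $J$ such that
$$\eta=1/J,\qquad \theta=\sqrt\eta,\qquad 4\sqrt\theta\le\xi .$$

**Lemma 1.** *Let the smallest ball enclosing a finite set $X$ have center $y$ and squared radius $\tau$. If $|x-w|^2\le t$ for all $x\in X$, then $|y-w|^2\le t-\tau$.*

*Proof.* It is standard that $y$ is a convex combination of points of $X$ on the boundary of the ball. The same combination of the values $|x-w|^2$ equals $\tau+|y-w|^2$. ∎

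The next lemma is proved in Appendix A.

**Lemma 2.** *For each $n$ and $\tau>0$ there is a deterministic online procedure $\mathrm{Cover}(\tau)$ with the following properties.*

- *If an arriving point lies in no ball opened so far, the procedure stores it and opens one ball of squared radius $(1+\eta)\tau$ containing it. It runs until $n$ points are stored.*
- *Every ball of squared radius $\tau$ contains at most $q=O(\log^2n)$ stored points.*
- *It uses $O(n)$ space and $n^{O(1)}$ time per arrival.*

We fix $n=O(k\log^2k)$ large enough that $\theta n/17>kq$.

Finally, let $f_\rho(a)=(2a^2+\rho^2-1)/(2\rho)$. Define $\rho_h$ as the value $\rho>\sqrt2$ for which the $h$-th iterate satisfies $f^h_\rho(0)=1$. Thus $\rho_1=1+\sqrt2$, $\rho_2<1.968$ and $\rho_3<1.792$. Appendix B proves the following.

**Lemma 3.** *The numbers $\rho_h$ are well defined and decrease to $\sqrt2$. For each $h$ there are $1=s_0>s_1>\dots>s_h=0$ with*
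$$\sqrt{2s_{i-1}-s_i}+\sqrt{1-s_i}=\rho_h\qquad(1\le i\le h).$$

## 3 Summarizing One Ball

In this section the estimate of $r^*$ is scaled to $1$. Fix any sequence $1=s_0>\dots>s_h=0$.

A *node* $(z,s,i)$ has a center $z$, a squared radius $s\le3$ and a *stage* $i\in\{1,\dots,h\}$. It receives only points of its ball. It divides its input into consecutive *blocks*, each consisting of $J$ *rounds*.

Round $j$ has a trial center $y_j$, with $y_1=z$. If $i<h$, the round also has a fresh copy of $\mathrm{Cover}(s_i)$. Some of the points received are kept, with their arrival times, as *witnesses*. A round ends after $n$ witnesses if $i<h$, and after one witness if $i=h$. Children are created when they first receive a point.

**Algorithm 1.** Node $(z,s,i)$ receives $x$ in round $j$.

1. If $|x-y_j|^2\le s-\eta$, pass $x$ to this round's child $(y_j,s-\eta,i)$ and stop.
2. If $i=h$, make $x$ a witness.
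3. If $i<h$, give $x$ to Cover, and make $x$ a witness if Cover stores it. Each opened ball is a child of stage $i+1$. Pass $x$ to one such child that contains it.
4. If the round ends, let $u_j$ be the centroid of its witnesses and set $y_{j+1}=y_j+\eta(u_j-z)$.
5. If round $J$ has ended, the block is *complete*. Discard the previous complete block, with its witnesses and all its descendants, and start a new block.

A node therefore holds at most two blocks. Every point of a discarded block is older than all witnesses of the complete block that the node holds. We show that those witnesses can stand in for it.

**Lemma 4.** *Let $p$ lie in the ball of a node $(z,s,i)$ that has a complete block. In some round of that block, at least a $\theta/17$ fraction of the witnesses $x$ satisfy $|p-x|^2\le2s+11\theta$.*

*Proof.* Put $w_j=y_j-z$. A witness $x$ of round $j$ has $|x-z|^2\le s$ and $|x-y_j|^2>s-\eta$. Hence $2\langle x-z,w_j\rangle\le\eta+|w_j|^2$. By averaging, the same holds for $u_j$, and so
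$$|w_{j+1}|^2=|w_j|^2+2\eta\langle u_j-z,w_j\rangle+\eta^2|u_j-z|^2\le(1+\eta)|w_j|^2+4\eta^2 .$$
Since $w_1=0$, we get $|w_{J+1}|^2\le4\eta((1+\eta)^J-1)<7\eta$.

The point $y_{J+1}$ is the centroid of all witnesses of the block. The mean of $|p-x|^2$ over them is therefore at most
$$2s-2\langle p-z,w_{J+1}\rangle\le2s+2\sqrt{21}\,\theta\le2s+10\theta .$$
Some round has a mean no larger than this. By Markov's inequality, the required fraction in that round is at least $\theta/(2s+11\theta)\ge\theta/17$. ∎

**Lemma 5.** *In the setting of Lemma 4, let a solution $C$ have cost at most $1$ on the witnesses of the block. Then there are a center $c\in C$ within distance $1$ of a witness, and a point $y$, such that*
$$|y-c|^2\le1-s_i,\qquad |y-p|^2\le2s-s_i+11\theta,\qquad |y-z|^2\le s-s_i .$$

*Proof.* If $i=h$, then $s_i=0$. Take for $y$ the witness given by Lemma 4, and for $c$ its nearest center.

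If $i<h$, Lemma 4 gives more than $kq$ witnesses of one round within squared distance $2s+11\theta$ of $p$. A set $X$ of more than $q$ of them lies within distance $1$ of a single $c\in C$. By Lemma 2, the smallest ball enclosing $X$ has squared radius greater than $s_i$. Let $y$ be its center, and apply Lemma 1 with $w=c$, $w=p$ and $w=z$. ∎

## 4 The k-Center Problem

We first describe the algorithm for a fixed estimate $r$, and then the maintenance of the estimates.

**A fixed estimate.** Scale $r$ to $1$. Every point is given to a *root*. A block of the root is one run of $\mathrm{Cover}(1)$. The stored points are its witnesses, and the opened balls are its children, of stage $1$. Each point is passed to a child containing it. The block is complete after $n$ witnesses, and the root discards blocks as in step 5.

Every node of stage $i$ in this tree has $s\le s_{i-1}+\eta$. Put
$$\rho=\max_i\left(\sqrt{2s_{i-1}-s_i}+\sqrt{1-s_i}\right)\le1+\sqrt2 .$$

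For $h=1$ we also use a *greedy variant*. Its root stores a point lying in no ball of the current block, and opens a ball of squared radius $2+\eta$ around it. If $m$ stored points lie in a unit ball, their variance is at least $\frac{m-1}{2m}(2+\eta)$ and at most $1$. Hence $m\le2J+1$. (This packing bound is classical; compare [15].) A root block is now complete after $k(2J+1)+1$ witnesses, and we put $\rho=3$.

In both variants, no $k$ unit balls cover the witnesses of a complete root block.

**Lemma 6.** *The tree uses $O(n^h)$ space and $k^{O(1)}$ time per arrival. The greedy variant uses $O(k)$ space and time.*

*Proof.* The root has at most $2n$ children. Any other node has at most $2J$ children of its own stage and at most $2Jn$ of the next stage. Each step within a stage lowers $s$ by $\eta$, so a path makes at most $3J$ such steps per stage. Thus there are $O(n^i)$ nodes of stage $i$.

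A node uses $O(n)$ space if $i<h$, and $O(1)$ space if $i=h$. An arrival follows one path of constant length. In the greedy variant, the root has $O(k)$ children and Cover is never called. ∎

**Maintaining the estimates.** The estimates are the integer powers of $1+\xi$. As in [12, 17], we create their trees only when needed.

Let $D$ hold the latest occurrences of the $k+2$ most recent distinct alive points, or of all distinct alive points if there are fewer. Let $\ell$ be the smallest distance in $D$. Both can be updated in $O(k)$ time if each member records its distance to the nearest newer member. We also keep a ball $B(g,U)\supseteq P_N$, initially of radius $0$ around the first point. An estimate $r$ is *active* if
$$|D|=k+2\quad\text{and}\quad \ell/2\le r\le2U/\xi .$$
Each active $r$ has a tree and a *seed*, which is a saved copy of $D$. Let $R_r$ be the set of alive points among its witnesses and its seed.

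**Algorithm 2.** A point $p$ arrives.

1. Update $D$ and $\ell$, and set $U\gets\max(U,|p-g|)$. Delete the data of inactive estimates. Give each newly active estimate an empty tree, with the previous $D$ as its seed.
2. Insert $p$ into every tree.
3. If $|D|<k+2$, set $g\gets p$ and $U\gets\max_{x\in D}|p-x|$.
4. Otherwise find the least active $r$ with $R_r\subseteq B(p,r)$. If it exists and $4r<U$, set $(g,U)\gets(p,4r)$ and delete the data of inactive estimates.

Call a seed *separated* if it has $k+2$ points at pairwise distances greater than $2r$. This is recorded when the seed is created. Call $r$ *refuted* if its seed is separated and entirely alive, or if its root holds a complete block whose witnesses are all alive. Call a non-root node *certified* if it holds a complete block whose witnesses are all alive.

**Lemma 7.** *Algorithm 2 maintains $P_N\subseteq B(g,U)$, and every active $r$ satisfies the following.*

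*(a) If $r$ is refuted, every solution has cost greater than $r$ on $R_r$. In particular $r<r^*$.*

*(b) If $r$ is not refuted, every alive point is within $\xi r$ of $R_r$, or was received by a discarded block of a certified node.*

*(c) If a solution $C$ has $\mathrm{cost}(R_r,C)\le r$, then $\mathrm{cost}(P_N,C)\le(\rho+\xi)r$.*

*Proof.* Part (a) holds because $k$ balls of radius $r$ cover neither a separated seed nor the witnesses of a complete root block. We prove the rest by induction on time.

For (b), first let $p$ be an alive point that arrived before the tree was created. Just before that creation, $r$ was inactive for one of three reasons.

- We had $|D|<k+2$. Then $p$ coincides with a seed point that is no older than $p$.
- We had $|D|=k+2$ and $r<\ell/2$, so the seed is separated. Either $p$ coincides with a seed point that is no older, or the whole seed is newer than $p$. The latter would refute $r$.
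- We had $r>2U/\xi$. Then $p$ is within $2U<\xi r$ of the newest seed point, which is no older than $p$.

In each case $p$ is within $\xi r$ of $R_r$.

Now let $p$ be an alive point that was inserted into the tree, and follow its path from the root. If no block on the path has been discarded, then $p$ is still a witness of stage $h$ and lies in $R_r$. Otherwise consider the first discarded block on the path. Its node still exists and holds a complete block whose witnesses are newer than $p$, hence alive. This node is not the root, since $r$ is not refuted. So it is certified.

For (c), part (a) shows that $r$ is not refuted, so (b) applies. Scale $r$ to $1$. A point within $\xi$ of $R_r$ is within $1+\xi$ of $C$. By Lemma 5, a point in the ball of a certified node $(z,s,i)$ has distance at most
$$\sqrt{2s-s_i+11\theta}+\sqrt{1-s_i}\le\rho+\sqrt{13\theta}\le\rho+\xi$$
from $C$.

Finally, steps 1 and 3 clearly preserve $P_N\subseteq B(g,U)$. Step 4 preserves it by (c) with $C=\{p\}$, since $\rho+\xi\le4$. ∎

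**Lemma 8.** *There are $O(\log\alpha)$ active estimates at all times.*

*Proof.* Let $\Delta$ be the diameter of the window. We claim that $U\le8\Delta$ after each update. This is clear after step 3. For step 4, let $r\le2\Delta$ be the least estimate with $r\ge\Delta$. If $r$ is active, it passes the test of step 4, and so $U\le4r$ afterwards. If it is inactive, then $r>2U/\xi>U$. This proves the claim, and hence $U/\ell\le8\alpha$ between updates.

During an update, $U\le\Delta+8\Delta'$, where $\Delta'$ is the previous diameter. If any estimate is active, the window has at least three distinct points, and two of them belong to the previous window. Thus $\Delta'\le\alpha\Delta$ and $U/\ell\le9\alpha^2$. ∎

If $|D|<k+2$, then $D$ is the entire window as a set, and we answer queries directly from it. In the proofs below we assume $|D|=k+2$. Then every solution has cost at least $\ell/2$ on $D$, and $r^*\le U$. Consequently every estimate in $[\ell/2,4r^*]$ is active.

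**Theorem 1.** *For fixed $\epsilon>0$, a deterministic sliding window algorithm maintains a set $R\subseteq P_N$ such that every alive point is within $(\lambda+\epsilon)r^*$ of $R$, with either of the following guarantees.*

*(a) $\lambda=\sqrt2$ and $|R|=O(k\log^2k)$, using $O(k\log^2k\log\alpha)$ points and $k^{O(1)}\log\alpha$ update time.*

*(b) $\lambda=2$ and $|R|=O(k)$, using $O(k\log\alpha)$ points and update time.*

*A $\mu$-approximation for $R$ gives a $(\mu+\lambda+\epsilon)$-approximation for the window. No covering factor below $\sqrt2$ can be guaranteed with $|R|<N$.*

*Proof.* Take $h=1$, and use the greedy variant for (b). Let $r$ be the least active estimate that is not refuted, and put $R=R_r$. By Lemma 7(a), $r$ exists and $r\le(1+\xi)r^*$.

By Lemmas 7(b) and 4, every alive point is within $\sqrt{\lambda^2+13\theta}\;r\le(\lambda+\xi)r$ of $R$. So any solution $C$ covers the window with radius $\mathrm{cost}(R,C)+(\lambda+\xi)r$. The optimal cost on $R$ is at most $r^*$, which gives the approximation factor. Lemmas 6 and 8 give the space and time.

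For the last statement, let the window consist of $N$ orthonormal vectors. Then $r^*\le1$, and all pairwise distances equal $\sqrt2$. ∎

**Theorem 2.** *For fixed $h\ge1$ and $\epsilon>0$, a deterministic sliding window algorithm maintains a $(\rho_h+\epsilon)$-coreset using $O((k\log^2k)^h\log\alpha)$ points and $k^{O(1)}\log\alpha$ update time.*

*Proof.* Use the sequence of Lemma 3, so that $\rho=\rho_h$. Let $R=D\cup\bigcup_rR_r$. Given a solution $C$, let $r$ be the least estimate with $r\ge\mathrm{cost}(R,C)$. Then $\ell/2\le r\le(1+\xi)\,\mathrm{cost}(R,C)$.

If $r$ is active, Lemma 7(c) gives $\mathrm{cost}(P_N,C)\le(\rho_h+\xi)r$. Otherwise the window has diameter at most $2U<\xi r$, and $\mathrm{cost}(P_N,C)\le(1+\xi)r$. Lemmas 6 and 8 give the space and time. ∎

None of the thresholds can be lowered. The next theorem is proved in Appendix C.

**Theorem 3.** *Fix $h\ge1$ and $1\le\rho<\rho_h$. Let $k$ and $\alpha$ be sufficiently large, and let $N\ge k^{h+1}\log\alpha$. Suppose a randomized sliding window algorithm, given any solution $C$ after the stream, returns with probability at least $2/3$ a number between $\mathrm{cost}(P_N,C)/\rho$ and $\mathrm{cost}(P_N,C)$. Then it uses $\Omega(k^{h+1}\log\alpha)$ bits, even on streams of spread at most $\alpha$ in dimension $O(\log k)$. The constants depend on $h$ and $\rho$.*

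An algorithm that maintains a $\rho$-coreset can answer these queries. So for $\rho_{h+1}<\rho<\rho_h$, the space needed is $k^{h+1}\log\alpha$, up to powers of $\log k$ and the size of a point.

## 5 The k-Center Problem beyond Coresets

By Theorem 3, polynomial space cannot estimate the cost of every solution within a factor $\sqrt2$. Finding one good solution turns out to be easier.

Take $h=J$ and $s_i=1-i\eta$, and scale the estimate under consideration to $1$. A node of stage $i$ now has $s\le s_i+2\eta$. Suppose it is certified and $\mathrm{cost}(R_r,C)\le1$. Lemma 5 gives a center $c\in C$, within distance $1$ of one of its witnesses, with $|z-c|\le\sqrt{1-s_i}+\sqrt{2\eta}$. Therefore
$$|z-c|^2+s\le1+7\theta. \tag{1}$$

We make one addition to the tree. Call the centers of the current children of the root *anchors*. When a node $(z,s,i)$ is created, it reserves a *permanent child*
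$$(z+\theta(z-o),\;s-\eta,\;i)$$
for every anchor $o$ present at that moment with $|z-o|\le4$. A point lying in the ball of a permanent child is passed to one such child. All other points are handled by Algorithm 1. Permanent children belong to no block, and are deleted only with their parent.

A point $p$ that enters a block of the node satisfies $|p-z|^2\le s$ and $|p-z-\theta(z-o)|^2>s-\eta$ for each of these anchors. Expanding gives $2\theta\langle p-z,z-o\rangle\le17\eta$, and so
$$\langle p-z,z-o\rangle\le9\theta. \tag{2}$$

The proofs of Lemmas 4, 5, 7 and 8 are unchanged. The tree has constant depth and degree $O(n)$, so its size is $k^{O(1)}$.

**Theorem 4.** *There are deterministic sliding window algorithms with $k^{O(1)}\log\alpha$ stored points and update time that return*

*(a) an $11/8$-approximation, in query time $2^{O(k\log k)}\log\alpha$;*

*(b) for any fixed $\epsilon>0$, a $(\sqrt5+\epsilon)$-approximation, in query time $k^{O(1)}\log\alpha$.*

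*Proof.* (a) Let $R=D\cup\bigcup_rR_r$. Use [3] to find a solution $C$ with $\mathrm{cost}(R,C)\le(1+\xi)r^*$. The least estimate $r\ge\mathrm{cost}(R,C)$ lies in $[\ell/2,(1+\xi)^2r^*]$. It is therefore active, and it is not refuted by Lemma 7(a). Scale it to $1$.

For $c\in C$, let $o(c)$ be the oldest current anchor within distance $2+\eta$ of $c$. Move $c$ to
$$c'=c+\tfrac1{10}(o(c)-c).$$
If there is no such anchor, put $c'=c$. We return the moved centers.

A point within $\xi$ of $R_r$ is within $1+\xi+(2+\eta)/10<1.3$ of a moved center. By Lemma 7(b), any other alive point $p$ entered a block of a certified node $(z,s,i)$. Choose $c$ as in (1).

The witnesses of this node lie in the ball of the child of the root from which the node descends (possibly the node itself). That child's center is thus an anchor within $2+\eta$ of $c$. Hence $o=o(c)$ exists and is at least as old as that anchor. Since $o$ is still present, it was present when the node was created. Also $|z-o|\le\sqrt{1+7\theta}+2+\eta\le4$, so (2) applies.

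Place the origin at $c$ and put $v=p-z$. Expanding both sides verifies the identity
$$\Big|z+v-\frac o{10}\Big|^2+\frac45\Big|z-v+\frac o8\Big|^2=\frac95\big(|z|^2+|v|^2\big)+\frac9{400}|o|^2+\frac25\langle v,z-o\rangle .$$
With (1) and (2), it gives
$$|p-c'|^2\le\frac95(1+7\theta)+\frac9{400}(2+\eta)^2+\frac{18}5\theta .$$
We report the square root of the right side as the radius. As $\xi\to0$, the right side tends to $1.89<(11/8)^2$. Since $r\le(1+\xi)^2r^*$, a small constant $\xi$ gives the claim.

(b) We use Plesník's greedy rule [18]. For an active estimate that is not refuted, scaled to $1$, form an *item* $(z,s)$ for each certified node and an item $(x,0)$ for each $x\in R_r$. Associate with an item the ball $B(z,a)$, where $a=\sqrt{1+7\theta-s}$. Scan the items by increasing $a$, and select an item if its ball is disjoint from all balls selected earlier.

Every item has a selected center within distance $2a$. By Lemma 7(b) and the Cauchy–Schwarz inequality, every alive point has a selected center within distance
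$$\xi+2a+\sqrt s\le\xi+\sqrt{5(1+7\theta)} .$$
If $r\ge r^*$, then by (1) the ball of every item contains a center of a fixed optimal solution. In that case at most $k$ items are selected. Return the selected centers for the least unrefuted active estimate that selects at most $k$ items. This estimate is at most $(1+\xi)r^*$. ∎

## References

1. P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *SODA*, 2010.
2. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.* 39, 2009.
3. M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. *STOC*, 2002.
4. S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
5. M. de Berg, M. Monemizadeh, and Y. Zhong. k-Center clustering with outliers in the sliding-window model. arXiv:2109.11853, 2021.
6. V. Cohen-Addad, C. Schwiegelshohn, and C. Sohler. Diameter and k-center in sliding windows. *ICALP*, 2016.
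7. J. Giliberti, M. Hajiaghayi, and M. Monemizadeh. Optimal bounds for sliding-window k-center. arXiv:2612.12019, 2026.
8. J. Giliberti, M. Hajiaghayi, and M. Monemizadeh. Minimum enclosing balls in high dimensions: optimal approximation across models. arXiv:2612.12054, 2026.
9. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.
10. S. Guha. Tight results for clustering and summarizing data streams. *ICDT*, 2009.
11. W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
12. S.-S. Kim. Computing Euclidean k-center over sliding windows. arXiv:2001.01035, 2020.
13. S.-S. Kim and H.-K. Ahn. An improved data stream algorithm for clustering. *Comput. Geom.* 48, 2015.
14. I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity* 8, 1999.
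15. Z. Lin, C. Jia, L. Guo, and C. Chen. Parameterized and streaming algorithms for Euclidean fair k-center clustering. arXiv:2609.06384, 2026.
16. R. M. McCutchen and S. Khuller. Streaming algorithms for k-center clustering with outliers and with anonymity. *APPROX*, 2008.
17. P. Pellizzoni, A. Pietracaprina, and G. Pucci. Adaptive k-center and diameter estimation in sliding windows. *Int. J. Data Sci. Anal.*, 2022.
18. J. Plesník. A heuristic for the p-center problem in graphs. *Discrete Appl. Math.* 17, 1987.

## Appendices

### A Proof of Lemma 2

We follow the weights-and-potential method of Alon et al. [2]. That method needs a finite universe known in advance. We obtain one by listing the possible update histories of a perceptron, in the manner of the experts of [4]. Describing centers by few input points goes back to [3].

Scale $\tau$ to $1$. Put $\beta=\eta/3$ and $b=\lceil16/\beta^2\rceil$. Let $x_1,x_2,\dots$ be the stored points; *step $t$* is the moment when $x_t$ is stored.

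**Candidates.** List the nonempty subsets of $\{1,\dots,n\}$ of size at most $b$ in order of their largest element. There are $m\le n^b$ of them. Let $z_j$ be the centroid of the stored points named by the $j$-th subset. At step $t$, a prefix of $z_1,\dots,z_m$ is known. Let $F_t$ be the set of known indices $j$ with $|x_t-z_j|^2\le1+\beta$. It contains the index of $\{t\}$.

**Claim A.** *For every unit ball, some set of at most $2b$ indices meets $F_t$ for all $x_t$ in the ball.*

*Proof.* Scan the stored points of the ball in order and build a set $S$. Add the first point. Add a later point if its squared distance from the centroid of $S$ exceeds $1+\beta$.

When $|S|=j$, the sum of squared distances from $S$ to its centroid is at most $j$. The $j$-th addition raises this sum by $1-1/j$ times the squared distance from the new point to the old centroid. Therefore $(1+\beta)(j-H_j)\le j$, where $H_j\le2\sqrt j$ is the harmonic number. It follows that $\beta j\le4\sqrt j$, so $j\le b$.

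The successive sets $S$, together with the singletons of the added points, give the required indices. ∎

**Tests.** A *test* consists of an index $j_0$ and a list of at most $108/\beta^2$ signed indices, with repetitions allowed. Put $\phi_j=(z_j-z_{j_0},1)\in\mathbb R^{d+1}$. Let $w_j$ be $\beta/9$ times the signed sum of the $\phi_i$ over the listed indices $i\le j$. The test *accepts* $j$ if
$$j\ge j_0,\qquad|z_j-z_{j_0}|^2\le8,\qquad|z_j-z_{j_0}|^2+\langle w_j,\phi_j\rangle\le1+2\beta .$$
The family of tests is fixed in advance and has $2^L$ members, where $L=O(\log n)$. Whether a test accepts $j$ is settled as soon as $z_j$ is known.

**Claim B.** *For each $t$, some test accepts all of $F_t$ and accepts no known $j$ with $|x_t-z_j|^2>1+3\beta$.*

*Proof.* Let $j_0=\min F_t$ and $w^*=(-2(x_t-z_{j_0}),\,|x_t-z_{j_0}|^2)$. Then $|w^*|^2\le12$, and
$$|x_t-z_j|^2=|z_j-z_{j_0}|^2+\langle w^*,\phi_j\rangle .$$
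Start with $w=0$, and scan in order the known $j\ge j_0$ with $|z_j-z_{j_0}|^2\le8$. These include all of $F_t$. While $|\langle w-w^*,\phi_j\rangle|>\beta$, add $\pm(\beta/9)\phi_j$ to $w$ with the sign opposite to that inner product, and record the signed index.

Since $|\phi_j|^2\le9$, each addition lowers $|w-w^*|^2$ by at least $\beta^2/9$. So there are at most $108/\beta^2$ additions. The recorded test estimates $|x_t-z_j|^2$ within $\beta$ for every scanned $j$, and it rejects all other known indices. ∎

**The procedure.** Every index starts with weight $1/m$. At step $t$, let $Y_t$ be the total weight of $F_t$. Let $\nu_t$ be the probability distribution on $F_t$ proportional to the weights. Add $\nu_t(j)$ to the weight of each $j\in F_t$.

For a test $E$, let $\nu_t(E)$ be the probability of the indices it accepts. Choose $j_t\in F_t$ to minimize
$$\Phi_t=\sum_{E\text{ accepting none of }j_1,\dots,j_t}\ \prod_{u\le t}(1+\nu_u(E)).$$
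Open the ball of squared radius $1+3\beta=1+\eta$ around $z_{j_t}$. It contains $x_t$.

**Analysis.** If $j_t$ were drawn from $\nu_t$, each term of $\Phi_{t-1}$ would be multiplied in expectation by $(1-\nu_t(E))(1+\nu_t(E))\le1$. Hence $\Phi_t\le\Phi_0=2^L$.

The point $x_t$ lies outside all earlier balls, so its test $E$ from Claim B contributes to $\Phi_{t-1}$. Since $1+a\ge2^a$ on $[0,1]$, we get $\sum_{u<t}\nu_u(E)\le L$. As $E$ accepts all of $F_t$, this gives $Y_t\le L+1$.

Step $t$ thus multiplies each weight in $F_t$ by at least $1+1/(L+1)$, and leaves it at most $L+2$. So an index belongs to at most $(L+1)\log_2(m(L+2))$ of the sets $F_t$. By Claim A, a unit ball contains at most
$$q=2b(L+1)\log_2(m(L+2))=O(\log^2n)$$
stored points.

The procedure keeps only $x_t$, $j_t$ and $Y_t$ for each step. The weight of $j$ is $1/m$ times the product of $1+1/Y_u$ over the past steps $u$ with $j\in F_u$, so it can be recomputed when needed. Candidates and tests are enumerated one at a time. This takes $O(n)$ space and $n^{O(1)}$ time. ∎

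### B Proof of Lemma 3

The function $f_\rho(a)$ is increasing in $a\ge0$. For $a\in[0,1]$ it is also increasing in $\rho\ge\sqrt2$. Moreover,
$$f_\rho(a)-a=\frac{(\rho-2a)^2+\rho^2-2}{4\rho}. \tag{3}$$

For $\rho=\sqrt2$, the orbit of $0$ stays below the fixed point $1/\sqrt2$. For $\rho=1+\sqrt2$, it reaches $1$ in one step and keeps growing. By continuity, some $\rho\in(\sqrt2,1+\sqrt2]$ has $f^h_\rho(0)=1$. By (3), its first $h$ iterates increase strictly within $[0,1]$. Any larger $\rho$ has strictly larger iterates, so this value $\rho_h$ is unique.

Since $f^{h+1}_{\rho_h}(0)>1$, continuity gives $\rho_{h+1}<\rho_h$. Summing (3) along the orbit gives $h(\rho_h^2-2)\le4\rho_h$, so $\rho_h\to\sqrt2$.

Finally, put $a_i=f^i_{\rho_h}(0)$ and $s_i=1-a_i^2$. The recurrence gives $2s_{i-1}-s_i=(\rho_h-a_i)^2$, which is the stated identity. ∎

### C Proof of Theorem 3

We reduce from Index. Alice has a bit string, Bob has a position, and Bob must learn that bit from one message. Success probability $2/3$ requires a message of length linear in the length of the string [14]. Nearly orthogonal point sets and trees with orthogonal edges appear in the lower bounds for $k=1$ in [1, 8].

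**One scale.** Take the sequence of Lemma 3 and put $m=\lfloor(k-1)/(h+1)\rfloor$. Build an $m$-ary tree rooted at the origin, with levels $0,\dots,h$ below the root. Its edges are mutually orthogonal vectors. Edges into level $0$ have length $3$, and edges into level $i\ge1$ have squared length $s_{i-1}-s_i$. There are $m^{h+1}$ leaves, all of norm $\sqrt{10}$. A vertex of level $i$ has squared distance $s_i$ from each leaf below it.

For a leaf $p$, let $C_p$ consist of the origin and the following centers. For each vertex on the path to $p$, of level $i$, and each sibling $y$ of that vertex, include
$$y+\sqrt{1-s_i}\,\frac{y-p}{|y-p|}.$$
There are at most $k$ centers in total.

The vector $y-p$ is orthogonal to all edges below $y$. So every leaf below $y$ is at distance $1$ from this center, and $C_p$ is within distance $1$ of every leaf other than $p$.

For $i\ge1$ we have $|y-p|^2=2s_{i-1}-s_i$, so the center is at distance $\rho_h$ from $p$. The centers with $i=0$ are at distance $\sqrt{19}$ from $p$, and the origin is at distance $\sqrt{10}$. Thus $p$ is at distance at least $\rho_h$ from $C_p$.

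Choose $0<\gamma\le1/10$ with $\rho(1+\gamma)<\rho_h(1-\gamma)$. By [11], a linear map into dimension $O(\log k)$ preserves, within factors $1\pm\gamma$, all distances among the $k^{O(1)}$ leaves and centers, including the origin. Apply this map.

**Many scales.** Alice has one bit for each pair $(j,p)$, where $1\le j\le M$ and $p$ is a leaf. In order of increasing $j$, she inserts $4^{-j}p$ if the bit is $1$, and the origin otherwise. The stream has spread $O(4^M)$, so we may take $M=\lfloor\log_4\alpha\rfloor-O(1)$. Her stream then fits in one window. She sends the memory state to Bob.

To read bit $(j,p)$, Bob inserts copies of the origin until the window starts at group $j$. He then queries $4^{-j}C_p$. Points of later groups are within $(1+\gamma)4^{-j}$ of the origin, because $\sqrt{10}<4$. The cost is therefore at most $(1+\gamma)4^{-j}$ if the bit is $0$, and at least $(1-\gamma)\rho_h4^{-j}$ if it is $1$.

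By the choice of $\gamma$, a correct answer reveals the bit. The memory must therefore have $\Omega(Mm^{h+1})=\Omega(k^{h+1}\log\alpha)$ bits. ∎
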